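\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\GHZ}{\mathrm{GHZ}}
\newcommand{\loccto}{\xrightarrow{\textnormal{LOCC}}}

\title{The asymptotic LOCC spectrum by an exchange argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Jensen and Vrana that exact, probabilistic conversion of finite dimensional multipartite pure states by local operations and classical communication (LOCC), assisted by sublinearly many GHZ states, is characterized asymptotically by monotone semiring homomorphisms. The original proof rests on Strassen's spectral theorem. We obtain the homomorphisms directly: we choose a multiset of states that maximizes its GHZ cost times a Poisson weight, and exchange single members of it. A power of the limiting frequency of the states is the required homomorphism. We then deduce the formula for the optimal extraction rate at a given converse error exponent, including the case of initial states that are not globally entangled.
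\end{abstract}

\section{Introduction}

This paper concerns pure states shared by $k$ parties, each holding a finite dimensional quantum system, and the conversions between them that LOCC allows. From many copies of a state $\psi$ the parties wish to produce as many exact copies of a state $\phi$ as they can. The answer depends on the success probability that is demanded. Let $E^*(r,\psi,\phi)$ be the optimal number of output copies per input copy when the protocol on $n$ copies has to succeed with probability $2^{-rn+o(n)}$. Hayashi, Koashi, Matsumoto, Morikoshi and Winter \cite{HKMMW} determined this rate when $k=2$ and $\phi$ is an EPR pair.

Jensen and Vrana \cite{JV} treated any number of parties. They introduced the semiring $\cS_k$ of unnormalized pure states and the set $\Delta(\cS_k)$ of its LOCC-monotone homomorphisms into $\R_{\ge0}$, called spectral points. Their main theorem \cite[Theorem 2.16]{JV}, which is Theorem~\ref{thm:main} below, describes the asymptotic LOCC preorder:
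\begin{equation}\label{eq:intro}
a\lesssim b\quad\iff\quad f(a)\le f(b)\ \text{ for all }f\in\Delta(\cS_k).
\end{equation}
For unit vectors $\psi,\phi$ and $r\ge0$ it leads to the formula (Theorem~\ref{thm:rate})
\begin{equation}\label{eq:rate}
E^*(r,\psi,\phi)=\inf_{\substack{f\in\Delta(\cS_k)\\ f(\phi)>1}}\frac{r\alpha(f)+\log f(\psi)}{\log f(\phi)},
\end{equation}
where $\alpha(f)$ is defined by $f(\sqrt p\,\psi)=p^{\alpha(f)}f(\psi)$. Logarithms are to base $2$.

The proof in \cite{JV} uses a normal form for protocols, an induction over rounds and teleportation to verify the hypotheses of Strassen's spectral theorem \cite{Strassen}, and that theorem supplies the spectral points. Strassen derived it from the Kadison--Dubois representation theorem. Zuiddam's direct proof \cite[Chapter 2]{Zuiddam} establishes closure and cancellation properties of the asymptotic preorder, extends it to a maximal preorder, shows that this is total, and extracts a homomorphism; see also the accounts \cite{Schrijver,WZ}. Fritz \cite{Fritz} passes to a semifield and applies the Hahn--Banach and Krein--Milman theorems. A special case was recently proved by convex separation and the Schauder--Tychonoff fixed point theorem \cite[Appendix A]{OpenAI}.

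We replace this theory by one maximization. To the target $a^n$ we adjoin a multiset of states, chosen to maximize the GHZ cost of producing the whole from $b^n$, multiplied by a Poisson weight. No exchange of members can improve a maximizer. Four such exchanges show that the limiting frequency with which a state occurs is monotone, multiplicative and subadditive, and is larger at $a$ than at $b$ if $a\not\lesssim b$. By the binomial theorem, a power of it is a spectral point. The argument stays inside $\cS_k$ with its given preorder, needs nothing about $\lesssim$ beyond the definition, and quotes only the compactness of a product of intervals. Sections~\ref{sec:spectrum} and~\ref{sec:points} contain the entire proof of \eqref{eq:intro}. Section~\ref{sec:rate} deduces \eqref{eq:rate}, also for states that are not globally entangled, a case asserted without proof in \cite{JV}. The further results of \cite{JV}, on a criterion for monotonicity and on bipartite states, are neither used nor reproved.

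Several ingredients are borrowed. The rescaled Kraus operators in Proposition~\ref{prop:sum} are those of \cite[Proposition 2.14]{JV}, written down for all rounds at once. Lemma~\ref{lem:power} is the classical binomial argument of valuation theory \cite[Chapter 1]{Artin}; for functions normalized on the integers, Vrana and Zuiddam \cite[Section 2.2]{VZ} have a more general extension result. The weight is suggested by Boltzmann's method of the most probable distribution. Reading a point off a large exponent vector also occurs in P\'olya's theorem on positive forms \cite{Polya}, which Schweighofer \cite{Schweighofer} used to prove Positivstellens\"atze. The contribution here is the construction in Proposition~\ref{prop:exchange}, which we have not seen elsewhere.

\section{The asymptotic LOCC spectrum}\label{sec:spectrum}

In this section we recall the setting of \cite{JV}, prove the two properties of LOCC that are needed, and state the theorem.

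\begin{definition}
A \emph{state} is a vector $\psi\in\cH_1\otimes\dots\otimes\cH_k$ of any norm, where the $\cH_i$ are finite dimensional Hilbert spaces. Let $\cS_k$ be the set of states up to local isometries. It is a commutative semiring under direct sum and tensor product, both taken party by party and written $x+y$ and $xy$.
\end{definition}

We use the same letter for a state and its class. The positive integer $N\in\cS_k$ is the state $\GHZ_N=\sum_{j=0}^{N-1}\ket{j\dots j}$. The set $\cS_k^*$ of nonzero elements is infinite and closed under sums and products.

\begin{definition}
An \emph{LOCC protocol} is a finite rooted tree with at least one edge. At every inner vertex one party acts: the outgoing edges $e$ carry linear maps $K_e$, defined on the current space of that party, with $\sum_eK_e^*K_e\le I$. All leaves have the same local output spaces. Let $K_\ell$ be the composition of the maps from the root to the leaf $\ell$. We write $\psi\loccto\phi$, or $\psi\ge\phi$, if for some protocol
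\begin{equation}\label{eq:channel}
\sum_\ell K_\ell\ket\psi\!\bra\psi K_\ell^*=\ket\phi\!\bra\phi .
\end{equation}
\end{definition}

This is the usual finite-round, trace non-increasing LOCC, and $\|\phi\|^2/\|\psi\|^2$ is the success probability. It agrees with the register model of \cite[Definition 2.7]{JV}. Multiplying out the Kraus sums there gives the tree of outcome histories, where a history that cannot be continued ends with a zero map. Conversely, a tree is executed by storing the current vertex in the register.

Protocols can be composed and include local isometries, so $\le$ is a preorder on $\cS_k$. We have $0\le x$ for all $x$, and $x\le0$ only for $x=0$. Positive operators that sum to $\ket\phi\!\bra\phi$ are multiples of it. Hence, after phases are absorbed into the last edges, \eqref{eq:channel} says that
\begin{equation}\label{eq:leaves}
K_\ell\psi=\sqrt{p_\ell}\,\phi\quad\text{for a probability distribution $(p_\ell)$ on the leaves.}
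\end{equation}

\begin{proposition}\label{prop:sum}
If $\psi\ge\phi$, then $\psi\chi\ge\phi\chi$ and $\psi+\chi\ge\phi+\chi$ for every $\chi\in\cS_k$.
\end{proposition}

\begin{proof}
For the product, replace $K_e$ by $K_e\otimes I$. For the sum, let $p_v$ be the total probability in \eqref{eq:leaves} of the leaves descending from $v$, and delete the vertices with $p_v=0$. On the edge $e$ from $v$ to its child $v'$, replace $K_e$ by $K_e\oplus\sqrt{p_{v'}/p_v}\,I$. This is a protocol because $\sum_{v'}p_{v'}=p_v$. The scalars telescope, so at the leaf $\ell$ the input $\psi\oplus\chi$ has become $\sqrt{p_\ell}\,(\phi\oplus\chi)$.
\end{proof}

In particular $x\le x+y$ always holds. For $p>0$ put $\sigma(p)=\sqrt p\,\ket{0\dots0}$. The map $\sigma$ is multiplicative and nondecreasing, and $\sigma(1)=1$. For $\psi\neq0$ and nonzero linear maps $A_i$ we have
\begin{equation}\label{eq:basic}
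\sigma(\|\psi\|^2)\le\psi,\qquad (A_1\otimes\dots\otimes A_k)\psi\le\sigma\Big(\prod_i\|A_i\|^2\Big)\,\psi .
\end{equation}
For the first inequality each party measures with the maps $\bra j$ of an orthonormal basis. For the second, party $i$ applies $A_i/\|A_i\|$.

\begin{proposition}\label{prop:bounded}
For every $x\in\cS_k^*$ there is a positive integer $N_x$ with $x\le N_x$ and $1\le N_x\,x$.
\end{proposition}

\begin{proof}
A sum $x$ of $d$ product vectors is the image of $\GHZ_d$ under local linear maps. So for every large integer $m$, \eqref{eq:basic} gives $x\le\sigma(m)\,d\le md$ and $1\le\sigma(md\|x\|^2)\le md\,x$.
\end{proof}

\begin{definition}
We write $a\lesssim b$ if $a^n\le2^{m_n}b^n$ for all $n\ge1$ and some nonnegative integers $m_n=o(n)$. The \emph{asymptotic LOCC spectrum} $\Delta(\cS_k)$ is the set of monotone, additive and multiplicative maps $f:\cS_k\to\R_{\ge0}$ with $f(1)=1$.
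\end{definition}

Thus $a\lesssim b$ allows the help of $o(n)$ copies of $\GHZ_2$. The squared norm is a spectral point. So is the Schmidt rank across any bipartition of the parties, which is monotone by \eqref{eq:leaves}.

\begin{theorem}[Jensen and Vrana]\label{thm:main}
For every $k\ge1$ and all $a,b\in\cS_k$,
\[
a\lesssim b\quad\iff\quad f(a)\le f(b)\ \text{ for all }f\in\Delta(\cS_k).
\]
\end{theorem}

\section{Spectral points as frequencies}\label{sec:points}

This section proves Theorem~\ref{thm:main}. For $u,v\in\cS_k^*$, define the GHZ cost of producing $u$ from $v$ by
\[
R(u,v)=\min\{N\in\N: N\ge1,\ u\le Nv\}.
\]
It is finite, since $u\le N_uN_v\,v$. By Proposition~\ref{prop:sum} it is monotone and subadditive in $u$, and $R(uz,vz)\le R(u,v)$ for $z\ne0$. As $ux\le N_xu$ and $u\le N_xux$, it follows that
\begin{equation}\label{eq:step}
N_x^{-1}R(u,v)\le R(ux,v)\le N_xR(u,v).
\end{equation}

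The construction is motivated by the fact that $c^mT^m/m!$ is largest at $m=\lfloor cT\rfloor$. The position of the largest term therefore reveals the factor $c$ that one more copy of a state contributes to the cost.

\begin{proposition}\label{prop:exchange}
Let $a,b\in\cS_k^*$ and $\lambda>1$, and suppose that $R(a^n,b^n)/\lambda^n$ is unbounded. Then there is a monotone, multiplicative and subadditive map $g:\cS_k^*\to(0,\infty)$ with $g(a)\ge\lambda g(b)$.
\end{proposition}

\begin{proof}
\emph{The maximizer.} Let $F\subset\cS_k^*$ be finite and nonempty, and put $T=|F|$. A multiset on $F$ is a function $\mu:\cS_k^*\to\N$ that vanishes outside $F$. Write $\delta_x$ for the indicator function of $x$. For $n\ge0$, define the cost and the weight of $\mu$, and their largest product, by
\[
c_n(\mu)=R\Big(a^n\prod_{x\in F}x^{\mu(x)},\,b^n\Big),\qquad
w(\mu)=\prod_{x\in F}\frac{T^{\mu(x)}}{\mu(x)!},\qquad
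M_n=\max_\mu c_n(\mu)w(\mu).
\]
The maximum exists, because \eqref{eq:step} gives $\sum_\mu c_n(\mu)w(\mu)\le c_n(0)\prod_{x\in F}\exp(TN_x)<\infty$. Since $M_n\ge c_n(0)=R(a^n,b^n)$, the sequence $M_n/\lambda^n$ is unbounded. We can therefore choose $n\ge1$ and $\mu$, both depending on $F$, with
\begin{equation}\label{eq:choice}
c_n(\mu)w(\mu)=M_n\ge\lambda M_{n-1}.
\end{equation}
Adding a copy of $x\in F$ to $\mu$ multiplies the weight by $T/(\mu(x)+1)$. Removing a copy, if there is one, multiplies it by $\mu(x)/T$. By \eqref{eq:step}, either move multiplies the cost by at least $1/N_x$. Maximality thus gives
\begin{equation}\label{eq:box}
T/N_x-1\le\mu(x)\le TN_x\qquad(x\in F).
\end{equation}

\emph{The limit.} The frequencies $\mu/T$, indexed by the sets $F$ ordered by inclusion, form a net in the compact space $\prod_{x\in\cS_k^*}[0,N_x]$. Pass to a subnet that converges pointwise, and call its limit $g$. Along it $T\to\infty$ and every $x$ eventually lies in $F$. By \eqref{eq:box}, $g(x)>0$ and $\mu(x)\to\infty$.

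Fix a finitely supported $\nu:\cS_k^*\to\Z$. Eventually $\mu+\nu$ is a multiset on $F$, and \eqref{eq:choice} yields
\begin{equation}\label{eq:exchange}
\frac{\max\{c_n(\mu+\nu),\ \lambda c_{n-1}(\mu+\nu)\}}{c_n(\mu)}
\le\frac{w(\mu)}{w(\mu+\nu)}
=\prod_{x:\,\nu(x)\ne0}\frac{(\mu(x)+\nu(x))!}{\mu(x)!\;T^{\nu(x)}}
\longrightarrow\prod_xg(x)^{\nu(x)}.
\end{equation}

\emph{The exchanges.} Each assertion now follows from \eqref{eq:exchange}. Let $x,y\in\cS_k^*$.
\begin{enumerate}
\item If $x\le y$, then $c_n(\mu)\le c_n(\mu+\delta_y-\delta_x)$. Hence $1\le g(y)/g(x)$.
\item The two exchanges $\nu=\pm(\delta_{xy}-\delta_x-\delta_y)$ leave $c_n$ unchanged. Hence $g(xy)=g(x)g(y)$.
\item Subadditivity of $R$ gives $c_n(\mu)\le c_n(\mu+\delta_x-\delta_{x+y})+c_n(\mu+\delta_y-\delta_{x+y})$. Hence $1\le(g(x)+g(y))/g(x+y)$.
\item The inequality $R(ub,b^n)\le R(u,b^{n-1})$ gives $c_n(\mu)\le c_{n-1}(\mu+\delta_a-\delta_b)$. Hence $\lambda\le g(a)/g(b)$.\qedhere
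\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:power}
Let $g:\cS_k^*\to(0,\infty)$ be monotone, multiplicative, subadditive and not constant. Then $\beta=\log g(2)$ is positive, and $f=g^{1/\beta}$, extended by $f(0)=0$, is a spectral point.
\end{lemma}

\begin{proof}
We have $g(2)\ge g(1)=1$. Enclosing $N^m$ between consecutive powers of $2$ and letting $m\to\infty$ shows that $g(N)=N^\beta$ for every positive integer $N$. If $\beta$ were $0$, Proposition~\ref{prop:bounded} would force $g\equiv1$. So $\beta>0$, and $f$ is monotone and multiplicative with $f(N)=N$.

To prove additivity, let $x,y\in\cS_k^*$. Put $t_j=\binom mjx^jy^{m-j}$ and $L=\max_{0\le j\le m}f(t_j)$. Then
\[
L\le f(x+y)^m\le(m+1)^{1/\beta}L,\qquad L\le\big(f(x)+f(y)\big)^m\le(m+1)L .
\]
The first pair of inequalities follows from $(x+y)^m=\sum_jt_j$, as $g$ is monotone and subadditive. The second follows from $(f(x)+f(y))^m=\sum_jf(t_j)$. Taking $m$-th roots and letting $m\to\infty$ gives $f(x+y)=f(x)+f(y)$.
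\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $a\lesssim b$, then $f(a)^n\le2^{o(n)}f(b)^n$, so $f(a)\le f(b)$ for every spectral point $f$. Suppose that $a\not\lesssim b$. Then $a\ne0$. If $b=0$, the squared norm is larger at $a$ than at $b$. If $b\neq0$, then $\log R(a^n,b^n)$ is not $o(n)$, so $R(a^n,b^n)/\lambda^n$ is unbounded for some $\lambda>1$. Proposition~\ref{prop:exchange} and Lemma~\ref{lem:power} give $f\in\Delta(\cS_k)$ with $f(a)>f(b)$.
\end{proof}

\section{Extraction rates}\label{sec:rate}

We now pass from Theorem~\ref{thm:main} to rates. For unit vectors $\psi,\phi$ and $r\ge0$, call $\tau\ge0$ \emph{achievable} if
\begin{equation}\label{eq:achievable}
\phi^{\lfloor\tau n\rfloor}\le\sigma\big(2^{rn+o(n)}\big)\,\psi^n\quad\text{for all large }n.
\end{equation}
By definition, $E^*(r,\psi,\phi)$ is the supremum of the achievable $\tau$. For $f\in\Delta(\cS_k)$, the function $f\circ\sigma$ is multiplicative and nondecreasing, so $f(\sigma(p))=p^{\alpha(f)}$. Here $0\le\alpha(f)\le1$, since $1\le\sigma(2)\le2$. Also $f\ge1$ on unit vectors, by \eqref{eq:basic}.

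\begin{theorem}\label{thm:rate}
Formula \eqref{eq:rate} holds for all $k$-partite unit vectors $\psi,\phi$ and all $r\ge0$, with $\inf\emptyset=\infty$.
\end{theorem}

The only issue is to remove the auxiliary GHZ states. Given a partition of the parties into blocks $B_1,\dots,B_s$, let $G_N$ be the state in which each block shares its own $\GHZ_N$. A block with one party holds $\sum_j\ket j$. The first lemma uses the familiar localization of entanglement on pairs of parties (compare \cite{PR}). If $\psi$ is globally entangled, that is, entangled across every bipartition, then it gives $s=1$ and the second lemma is not needed.

\begin{lemma}\label{lem:blocks}
For every unit vector $\psi$ there are a partition of the parties and a constant $C>0$ such that $\psi$ is a product over the blocks and $G_2\le\sigma(C)\psi^k$.
\end{lemma}

\begin{proof}
Join two parties by an edge if applying suitable linear functionals to all other parties leaves these two in an entangled state. Take the connected components as blocks.

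For each edge of a spanning forest, local linear maps turn one copy of $\psi$ into $\ket{00}+\ket{11}$ on that edge. Every party then applies $\ket0\!\bra{0\dots0}+\ket1\!\bra{1\dots1}$ to its qubits, except that an isolated party prepares $\ket0+\ket1$. The result is $G_2$, and fewer than $k$ copies were used. So $G_2\le\sigma(C)\psi^k$ by \eqref{eq:basic}.

Now regard $\psi$ as a multilinear form $P(\xi_1,\dots,\xi_k)$ on the dual spaces, and take a polydisc on which $P\neq0$. If $i$ and $j$ lie in different blocks, then for fixed other arguments $P$ is a function of $\xi_i$ times a function of $\xi_j$. The mixed derivatives of $\log P$ in $\xi_i$ and $\xi_j$ therefore vanish. Thus no monomial in the Taylor series of $\log P$ involves two blocks, and $P$ factors over the blocks on the polydisc. Fixing the variables outside a block shows that each factor is a multilinear form. The factorization is then a polynomial identity and holds everywhere.
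\end{proof}

\begin{lemma}\label{lem:split}
If $\Psi$ and $\Phi$ are products over the blocks and $\Phi\le N\Psi$, then $\Phi\le\sigma(N)\,G_N\Psi$.
\end{lemma}

\begin{proof}
Take a protocol with $K_\ell(\GHZ_N\otimes\Psi)=\sqrt{p_\ell}\,\Phi$. Starting from $G_N\otimes\Psi$, let one party in each block set aside a copy of its GHZ index by the isometry $\ket j\mapsto\ket j\ket j$, and then run the protocol. At the leaf $\ell$ the state is $\sum_{j_1,\dots,j_s}X\ket{j_1\dots j_s}\otimes\ket{j_1\dots j_s}$, where
\[
X\ket{j_1\dots j_s}=K_\ell\big(\ket{j_1}^{\otimes B_1}\otimes\dots\otimes\ket{j_s}^{\otimes B_s}\otimes\Psi\big).
\]
The map $X$ is a tensor product over the blocks, and hence so is its Moore--Penrose inverse $X^+$. For $\gamma=\sum_j\ket{j\dots j}\in(\C^N)^{\otimes s}$ we have $X\gamma=\sqrt{p_\ell}\,\Phi$. Therefore $h=X^+X\gamma$ is a product vector with $Xh=\sqrt{p_\ell}\,\Phi$ and $\|h\|\le\|\gamma\|=\sqrt N$. Write $h=\sqrt N\,h_1\otimes\dots\otimes h_s$ with $\|h_i\|\le1$. The holder of the $i$-th copied index applies the contraction $\ket j\mapsto\braket{j|h_i}$ to it. This leaves $Xh/\sqrt N=\sqrt{p_\ell/N}\,\Phi$, so $G_N\otimes\Psi\loccto\Phi/\sqrt N$.
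\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $E\in[0,\infty]$ be the right-hand side of \eqref{eq:rate}. Applying spectral points to \eqref{eq:achievable} gives $E^*\le E$. The rate $0$ is achievable. It remains to show that $E^*\ge p/q$ for positive integers $p,q$ with $p/q\le E$. For such $p,q$,
\[
f(\phi^p)\le f\big(\sigma(2^{rq})\psi^q\big)\quad\text{for all }f\in\Delta(\cS_k).
\]
This includes those $f$ with $f(\phi)=1$, since the right-hand side is at least $1$.

Take the partition of Lemma~\ref{lem:blocks}. If there are several blocks, let $f$ be the Schmidt rank between one block and the rest. The right-hand side is then $1$, so $\phi$ is also a product over the blocks. Theorem~\ref{thm:main} gives $\phi^{pn}\le2^{m_n}\sigma(2^{rqn})\psi^{qn}$ with $m_n=o(n)$. Since $G_{2^m}=G_2^m$, Lemmas~\ref{lem:split} and~\ref{lem:blocks} turn this into
\[
\phi^{pn}\le\sigma\big(2^{rqn}(2C)^{m_n}\big)\,\psi^{qn+km_n}.
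\]
Given a large number $L$ of input copies, use the largest $n$ with $qn+km_n\le L$. Then $n=L/q+o(L)$. Discarding surplus inputs and outputs shows that every $\tau\in[0,p/q)$ is achievable.
\end{proof}

\end{document}
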